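\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Caps on Voting Weight in Blockchains:\\ What Do They Guarantee?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How well does weighted voting work if nobody holds more than a share $c$ of the weight? We study binary decisions in which voters independently prefer alternative $A$ with probability $p>1/2$. Let $J$ be the least positive odd integer greater than $1/c-1/(2p-1)$. We prove that there is an absolute constant $p_0>1/2$ such that, for every $p\le p_0$ and every cap $c$, the worst-case probability that $A$ wins is \emph{exactly} that of simple majority among $J$ equal voters. For arbitrary $p$, it lies between the values for $J-C$ and $J$ equal voters, where $C$ is an absolute constant. We do not compute $p_0$ or $C$, and the exact formula fails for some caps when $p>3/4$. The worst case in the formula is approached by $J$ holders at the cap together with many very small holders. As a consequence, we obtain guarantees for vote delegation under arbitrary initial weights. We also show that no measure of balance that respects transfers from heavier to lighter voters has a monotonic relation with the winning probability.
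\end{abstract}

\section{Introduction}

Proof-of-Stake blockchains and decentralized autonomous organizations take decisions by weighted majority. Weights come from stake and from delegation, and they are typically very unequal. A standard remedy is to limit the share of the weight that any one voter may control. The reasoning is simple: if nobody holds more than $5\%$, then there are at least twenty voters, and the community should decide at least as well as a jury of twenty. This paper shows that the reasoning is wrong and determines what is true instead.

We work in the model of Gersbach, Schneider and Shahkar~\cite{GSS}. Each voter independently prefers $A$ to $B$ with probability $p>1/2$, so that $A$ is the \emph{ex-ante majority}. Write $P(A\mid w)$ for the probability that $A$ wins under the weights $w$, and $M_j(p)$ for this probability with $j$ equal voters. The two theorems of~\cite{GSS} identify the extremes among $n$ voters:
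\[
p\le P(A\mid w)\le M_n(p).
\]
The left side is attained when one voter holds more than half of the weight (\emph{Dominant-Weight}, \emph{DW}), and the right side when all weights agree (\emph{Equal-Weight}, \emph{EW}). Real communities lie in between. For them, \cite{GSS} report simulations suggesting that more balance is better, and ask whether some measure of balance has a monotonic relation with $P(A\mid w)$.

We consider all weight distributions in which the largest share is at most $c$, with any number of voters. Let $V(c,p)$ be the infimum of $P(A\mid w)$ over these distributions, and let
\begin{equation}\label{eq:J}
J(c,p)=\text{the least positive odd integer greater than }\ \frac1c-\frac1{2p-1}.
\end{equation}

We obtain four results. First, there is an absolute constant $p_0>1/2$ such that
\[
V(c,p)=M_{J(c,p)}(p)\qquad\text{for all } \tfrac12<p\le p_0 \text{ and all } 0<c\le1
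\]
(Theorem~\ref{thm:exact}). This is a finite-sample jury theorem for weighted voting with no error term, and the same $p_0$ works for every cap and every number of voters. Second, for every $p\in(1/2,1)$ the formula is correct up to an absolute constant number of voters (Theorem~\ref{thm:all}). Thus a cap $c$ is worth
\[
\max\Big\{1,\ \frac1c-\frac1{2p-1}\Big\}+O(1)
\]
equal voters, uniformly in both parameters. Third, these results give guarantees for vote delegation from any initial distribution (Corollary~\ref{cor:deleg}). Fourth, the question of~\cite{GSS} has a negative answer for every measure of balance that respects equalizing transfers (Proposition~\ref{prop:balance}). Our theorems also say how large the failure can be. Starting from many equal holders, equalizing transfers to agents without stake can destroy the equivalent of $1/(2p-1)+O(1)$ voters, and no more.

The constants $p_0$ and $C$ are not computed, and our proof of the exact formula is by contradiction along sequences. Some restriction on $p$ is necessary, since the formula fails for certain caps as soon as $p>3/4$.

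The practical message concerns close decisions. Many small holders together produce an almost deterministic margin for $A$. If this margin is smaller than one large vote, it may never change the outcome. Hence the share at which a voter can act as a dictator is far below one half: any share above $(2p-1)/(2p)$ can suffice. At $p=0.51$, a voter with $2\%$ of the weight may decide alone with probability close to one.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:dust} describes the worst-case distribution. Section~\ref{sec:tools} contains estimates for arbitrary weights, which we use in Section~\ref{sec:cap} to prove the two theorems. Section~\ref{sec:deleg} treats delegation and measures of balance, and Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}

The largest weight is a central quantity in the theory of liquid democracy. Kahng et al.~\cite{KMP} use a cap on it to design a delegation mechanism that asymptotically does no harm, and G\"olz et al.~\cite{GKMP} study how to minimize it. Halpern et al.~\cite{HHJMPR} show that delegation works well in several random models in which the largest weight is a vanishing share of the total. Gersbach et al.~\cite{GMS} compare free and capped delegation under private preferences. We determine the probability that a given cap secures in a finite electorate.

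Nitzan and Paroush~\cite{NP} and Shapley and Grofman~\cite{SG} show that optimal weights are proportional to the log-odds of the voters' competences. Berend and Kontorovich~\cite{BK} estimate the error of this optimal rule. H\"aggstr\"om et al.~\cite{HKM} prove a law of large numbers for weighted majority. Manfredi~\cite{Man} shows that bounded weights unrelated to competence are harmful in large groups. Games with a few large players and an ocean of small ones go back to Milnor and Shapley~\cite{MS78}. In our problem they arise as the extremal case.

In probabilistic terms, we maximize a tail probability of a weighted Bernoulli sum. The method of Hoeffding~\cite{Hoe} gives $1-V(c,p)\le(4p(1-p))^{1/(2c)}$, and Bentkus~\cite{Ben} bounds tails of bounded sums by interpolated binomial tails up to a constant factor. In a large jury, a constant factor in the error is worth order $(2p-1)^{-2}$ voters, so bounds of this kind cannot detect the second term in~\eqref{eq:J}. Exact extremal problems without a cap are studied by Fokkink et al.~\cite{FMP}, who treat cases of Cs\'oka's conjecture, and in~\cite{Means} for thresholds at the mean. Fu et al.~\cite{Fu} and Strack and Westermann~\cite{SW} obtain sharp bounds when only the means of nonnegative summands are constrained. We are not aware of an earlier determination of $V(c,p)$.

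Our proofs borrow several ideas. Lemma~\ref{lem:head} adapts the Fourier and H\"older argument of Haagerup~\cite{Haa} for Khintchine's inequality. Lemma~\ref{lem:ball} uses the zero-bias transformation of Goldstein and Reinert~\cite{GR}. Lemma~\ref{lem:tilt} is Cram\'er's change of measure combined with the Berry--Esseen theorem~\cite{Fel}. We also use the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ} and a fourth-moment bound as in He et al.~\cite{HLNZ}.

\section{The Model}\label{sec:model}

There are $n\ge1$ voters with nonnegative weights $w=(w_1,\dots,w_n)\ne0$. Their votes $X_i\in\{-1,1\}$ are independent, and $X_i=1$, a vote for $A$, has probability $p\in(1/2,1)$. The \emph{margin} is $S_w=\sum_iw_iX_i$. Alternative $A$ wins if $S_w>0$, and a tie is decided by a fair coin. Let $\chi(t)$ equal $1$, $1/2$ or $0$ according as $t<0$, $t=0$ or $t>0$. The \emph{error} is
\[
e(w)=1-P(A\mid w)=\E\,\chi(S_w).
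\]
We write $e_j=1-M_j(p)$ for the error of $j$ equal voters, and put $M_j(p)=p$ for $j\le0$.

The largest share is $c(w)=\max_iw_i/\sum_iw_i$. For $0<c\le1$, we call $w$ a \emph{Capped-Weight} distribution if $c(w)\le c$, and define
\[
V(c,p)=\inf\{P(A\mid w): n\ge1,\ c(w)\le c\}.
\]

Throughout, we use
\[
q=1-p,\qquad \eps=2p-1,\qquad h=\tfrac12\log(p/q),\qquad\text{so that}\quad \eps=\tanh h\le h.
\]
A vote has \emph{strength} $g\ge0$ if it equals $\pm1$ with probability $e^{\pm g}/(2\cosh g)$. Actual votes have strength $h$. We write $\Pp_0$ and $\E_0$ when all votes have strength zero, that is, when they are fair. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We need three standard facts.

\begin{itemize}
\item[(F1)] Lowering the strengths of some votes makes the margin stochastically smaller.

\item[(F2)] We have $e_{2r}=e_{2r-1}$, since deleting a random voter breaks ties fairly. For odd $j$, let $\beta_j=\Pp(X_1+\dots+X_j=-1)$. Conditioning on the first $j$ votes gives
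\begin{equation}\label{eq:beta}
e_j-e_{j+2}=\eps p\,\beta_j,\qquad \frac{\beta_{j+2}}{\beta_j}=(1-\eps^2)\frac{j+2}{j+3}.
\end{equation}
In particular, $M_j(p)$ is nondecreasing in $j$.

\item[(F3)] For every $w$ we have $P(A\mid w)\ge p$, as in~\cite{GSS}. Indeed, perturbing one positive weight slightly up and down writes $P(A\mid w)$ as the average over two rules without ties. For such a rule, the winning probability $P$ equals $1/2$ at $p=1/2$ and satisfies the Moore--Shannon inequality $pq\,dP/dp\ge P(1-P)$~\cite{MS56}.
\end{itemize}

\section{Voting under the \textit{Whales-and-Dust} distribution}\label{sec:dust}

We begin with the distribution that turns out to be worst. It consists of a few voters at the cap, the \emph{whales}, and many tiny voters, the \emph{dust}.

\begin{example}
Let $p=0.55$ and $c=5\%$. With twenty equal voters, $A$ wins with probability about $0.671$. Now keep eleven of them, and spread the remaining $45\%$ evenly over a very large number of voters. These small voters give $A$ a margin close to $4.5\%$. The margin among the eleven whales is always at least $5\%$ in absolute value. Hence the whales almost always decide alone, and $A$ wins with probability close to $M_{11}(0.55)\approx0.633$.
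\end{example}

\begin{proposition}\label{prop:upper}
$V(c,p)\le M_{J(c,p)}(p)$ for all $p\in(1/2,1)$ and $c\in(0,1]$.
\end{proposition}

\begin{proof}
Put $k=1/c$ and $J=J(c,p)$. If $J>k$, take $\lceil k\rceil\le J$ equal voters. Otherwise take $J$ voters of weight $1$ and $r$ voters of weight $(k-J)/r$. For large $r$, the largest share is $c$. As $r\to\infty$, the margin of the small voters converges in probability to $\eps(k-J)$, which lies in $[0,1)$ by~\eqref{eq:J}. The margin of the $J$ whales is an odd integer, so $P(A\mid w)\to M_J(p)$. \qed
\end{proof}

\section{Voting under arbitrary weights}\label{sec:tools}

This section contains four estimates. The first compares a weighted vote with a jury of non-integer size. Let $\zeta$ be a standard Cauchy variable, and define for real $s\ge0$
\[
f(s)=\tfrac12\,\E\,(1+\eps^2\zeta^2)^{-s/2},\qquad F(s)=(\cosh h)^{-s}f(s).
\]
For $u\in[0,1]^n$ and $y\ge0$, let $R(u,y)=\E\,\chi(S_u+y)$, where \emph{vote $i$ has strength $hu_i$}. This is the error when $A$ has a head start $y$ and each voter is weakened until her weight is optimal for her.

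\begin{lemma}\label{lem:head}
For odd $j$ we have $e_j=F(j+1)$. Moreover, with $N=\sum_iu_i^2$,
\[
R(u,y)\le F(N)-\tfrac12(\cosh h)^{-N}e^{-hy}\,\Pp_0(|S_u|<y).
\]
\end{lemma}

\begin{proof}
We first note that, for $g>0$,
\begin{equation}\label{eq:cauchy}
|\cos(g\zeta)|\quad\text{has the same law as}\quad(1+\zeta^2\tanh^2g)^{-1/2}.
\end{equation}
To see this, put $\tau=\tanh g$. The function $(1+\mathrm i\tau z)/(1-\mathrm i\tau z)$ is bounded and analytic in the upper half-plane, and equals $e^{2\mathrm i\arctan(\tau z)}$ for real $z$. By the Poisson formula at $z=\mathrm i$, for every positive integer $r$,
\[
\E\,e^{2\mathrm ir\arctan(\tau\zeta)}=\Big(\frac{1-\tau}{1+\tau}\Big)^r=e^{-2gr}=\E\,e^{2\mathrm irg\zeta}.
\]
So $g\zeta$ and $\arctan(\tau\zeta)$ have the same law modulo $\pi$, which gives~\eqref{eq:cauchy}.

The case $u=0$ is immediate, so discard zero weights. Since $e^{-h|x|}=\E\cos(h\zeta x)$, H\"older's inequality gives
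\[
\E_0e^{-h|S_u|}=\E\prod_i\cos(hu_i\zeta)\le\prod_i\Big(\E\,|\cos(hu_i\zeta)|^{N/u_i^2}\Big)^{u_i^2/N}.
\]
By Bernoulli's inequality and the concavity of $\tanh$,
\[
(1+\zeta^2\tanh^2(hu_i))^{1/u_i^2}\ge1+\zeta^2\tanh^2(hu_i)/u_i^2\ge1+\eps^2\zeta^2.
\]
Together with~\eqref{eq:cauchy}, this yields $\frac12\E_0e^{-h|S_u|}\le f(N)$. Equality holds if $u$ consists of an even number of ones.

The law with strengths $hu_i$ has density $Le^{hS_u}$ with respect to $\Pp_0$, where $L=\prod_i(\cosh hu_i)^{-1}$. We have $\chi(S_u+y)\le\chi(S_u)$, and $\chi(S_u+y)=0$ if $|S_u|<y$. By the symmetry of $S_u$ under $\Pp_0$,
\[
R(u,y)\le\tfrac L2\,\E_0\big[e^{-h|S_u|};\,|S_u|\ge y\big],
\]
with equality for $y=0$. Taking $j+1$ ones and $y=0$ gives $e_j=e_{j+1}=F(j+1)$. In general, $L\le(\cosh h)^{-N}$, because $x\mapsto\log\cosh\sqrt x$ is concave. The last expectation is at most $2f(N)-e^{-hy}\Pp_0(|S_u|<y)$, and the bound follows. \qed
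\end{proof}

Let $Z$ be a standard normal variable, and put $\psi(z)=\E[e^{-zZ};Z>0]$ for $z\ge0$. The function $\psi$ has a continuous negative derivative. It satisfies $\psi(z)\le1/(z\sqrt{2\pi})$ and $\psi(z)\sim1/(z\sqrt{2\pi})$ as $z\to\infty$.

\begin{lemma}\label{lem:F}
The function $F$ is decreasing and convex, and $f(s)\ge\psi(\eps\sqrt s)$. Moreover,
\[
-F'(s)\le\frac{h^2}{4\pi\eps}\,(\cosh h)^{-s}K(s).
\]
Here $K$ does not depend on $p$, satisfies $K(s)\le C/\sqrt{1+s}$, and satisfies $K(s)\le(1+o(1))\sqrt{2\pi/s}$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The function $F$ is a mixture of decreasing exponentials in $s$. With $z=\eps\sqrt s$,
\[
2f(s)\ge\E\,e^{-z^2\zeta^2/2}=\E\cos(z\zeta Z)=\E\,e^{-z|Z|}=2\psi(z).
\]
The variable $\eps\zeta$ has density $\eps/(\pi(\eps^2+x^2))$, and $2\log\cosh h\le h^2$. Differentiating gives
\[
-(\cosh h)^sF'(s)\le\frac{\eps}{4\pi}\int_{\mathbb R}\frac{h^2+\log(1+x^2)}{\eps^2+x^2}\,(1+x^2)^{-s/2}\,dx.
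\]
Since $\eps\le h$ and $\eps\le1$, the claimed bound holds with
\[
K(s)=\int_{\mathbb R}\min\Big\{1,\frac{1+\log(1+x^2)}{x^2}\Big\}(1+x^2)^{-s/2}\,dx.
\]
Finally, $K(s)\le K(0)<\infty$, and $\int(1+x^2)^{-s/2}dx\sim\sqrt{2\pi/s}$. \qed
\end{proof}

The next lemma shows that a head start larger than one vote is always useful.

\begin{lemma}\label{lem:ball}
Let $u\in[0,1]^n$ and $N=\sum_iu_i^2$.
\begin{itemize}
\item[(a)] $\Pp_0(|S_u|\le1)\ge\kappa/\sqrt{1+N}$ for an absolute constant $\kappa>0$.
\item[(b)] Fix $y_1>1$. As $N\to\infty$, uniformly in $u$ and in $1<y\le y_1$,
\[
\Pp_0(|S_u|<y)\ge(1-o(1))\,\frac{y}{\sqrt{2\pi N}}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Assume $N>0$ and $y\ge1$. Write $S=S_u$ and $\rho=\Pp_0(|S|\le y)$. Independently of the votes, choose an index $I$ with $\Pp(I=i)=u_i^2/N$ and a variable $\xi$ uniform on $[-1,1]$. The zero-bias variable $S^*=S-u_IX_I+u_I\xi$ has density $\E_0[S;S>x]/N$~\cite{GR}. This density is even, and on $[0,y]$ it is at least $(\E_0|S|-y\rho)/(2N)$. Hence
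\[
\Pp(|S^*|\le y)\ge y\,(\E_0|S|-y\rho)/N.
\]
If $|t+u_i\xi|\le y$, then $|t|\le y+u_i$. Since $u_i\le y$, one of the numbers $t\pm u_i$ then lies in $[-y,y]$. Therefore $\Pp(|S^*|\le y)\le2\rho$, and we obtain
\begin{equation}\label{eq:ball}
\Pp_0(|S|\le y)\ge\frac{y\,\E_0|S|}{2N+y^2}\qquad(y\ge1).
\end{equation}
From $\E_0S^4\le3N^2$ and H\"older's inequality we get $\E_0|S|\ge\sqrt{N/3}$. This proves (a) for $N\ge1/2$, and Chebyshev's inequality covers $N<1/2$. For (b), apply~\eqref{eq:ball} at values increasing to $y$. The central limit theorem gives $\E_0|S|\sim\sqrt{2N/\pi}$, uniformly in $u$. \qed
\end{proof}

The last estimate is cruder. We use it far from the worst case, and when $p$ is not close to $1/2$.

\begin{lemma}\label{lem:tilt}
Let $w\in[0,1]^n$ be nonzero. Put $k=\sum_iw_i$, $N=\sum_iw_i^2$, $b=\eps(k-N)$, $x_i=h(1-w_i)$, and
\[
\sigma^2=\sum_iw_i^2\sech^2x_i,\qquad \Lambda=\sum_i\big[(1-w_i)\log\cosh h-\log\cosh x_i\big].
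\]
Then, with an absolute constant $C$,
\[
e(w)\le(\cosh h)^{-k}e^{-\Lambda}\,\Theta,\qquad\text{where}\quad \Theta=\min\Big\{1,\ \frac N{b^2},\ \psi\Big(\frac{\eps k}{\sigma}\Big)+\frac C\sigma\Big\}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law in which vote $i$ has strength $x_i$. The actual law has density $(\cosh h)^{-k}e^{-\Lambda}e^{hS_w}$ with respect to $Q$. So it suffices to show that $\E_Q[e^{hS_w};S_w\le0]\le\Theta$.

Under $Q$, the margin has variance $\sigma^2\le N$ and mean $\mu=\sum_iw_i\tanh x_i\ge b$. This gives the first two bounds, the second by Chebyshev's inequality.

Each summand differs from its mean by at most $2$. By the Berry--Esseen theorem, the distribution functions of $S_w$ and $\mu+\sigma Z$ therefore differ by at most $C/\sigma$. The function $e^{ht}\mathbf 1\{t\le0\}$ has total variation $2$, so
\[
\E_Q[e^{hS_w};S_w\le0]\le e^{-\mu^2/(2\sigma^2)}\,\psi\Big(\frac{h\sigma^2+\mu}{\sigma}\Big)+\frac C\sigma.
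\]
By concavity, $\tanh h\le\tanh x_i+hw_i\sech^2x_i$. Multiplying by $w_i$ and summing gives $\eps k\le\mu+h\sigma^2$. \qed
\end{proof}

\section{Voting under the \textit{Capped-Weight} distribution}\label{sec:cap}

We now show that whales and dust are the worst case in close decisions. The idea is that weight can help $A$ in two ways. The part $\sum_iw_i^2$ acts like a jury of that size. The remaining part $\sum_iw_i(1-w_i)$ acts like a random head start. We show that the head start makes up for the missing jurors, unless the distribution is very close to whales and dust. In that last case we compare outcomes profile by profile.

\begin{theorem}\label{thm:exact}
There is an absolute constant $p_0>1/2$ such that $V(c,p)=M_{J(c,p)}(p)$ for all $p\in(1/2,p_0]$ and all $c\in(0,1]$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} and monotonicity in $c$, it suffices to prove $e(w)\le e_J$ for $J=J(c(w),p)$. Scale the weights so that $\max_iw_i=1$, and put $k=\sum_iw_i$ and $N=\sum_iw_i^2\ge1$. The case $J=1$ is (F3). So let $J\ge3$, in which case
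\begin{equation}\label{eq:k}
J-2+1/\eps\le k<J+1/\eps.
\end{equation}

Suppose that the theorem is false. Then there is a sequence of pairs $(p,w)$ with $\eps\to0$ and $e(w)>e_J$. All limits below refer to this sequence, constants may depend on it, and we pass to subsequences freely.

By (F1) and Lemma~\ref{lem:head}, $F(J+1)<e(w)\le R(w,0)\le F(N)$. Hence $N<J+1$. Put
\[
a=\eps(J+1-N)>0,\qquad b=\eps(k-N).
\]
By~\eqref{eq:k},
\begin{equation}\label{eq:ab}
1+a-3\eps\le b\le1+a.
\end{equation}

\medskip\noindent\textbf{Step 1: $a$ is bounded.}
Suppose that $a\to\infty$, so that $b\to\infty$. We apply Lemma~\ref{lem:tilt}. On $[0,h]$, the second derivative of $\log\cosh$ is at least $1-\eps^2\ge2/3$. Therefore
\[
\Lambda\ge\tfrac13h^2\sum_iw_i(1-w_i)\ge\eps b/3,\qquad \tfrac23N\le\sigma^2\le N.
\]
Put $z=\eps\sqrt{J+1}$. Since $k\ge J+1$,
\[
\frac{\eps k}{\sqrt N}-z\ge\frac{\eps k}{\sqrt N}-\eps\sqrt k=\frac b{\sqrt N}\cdot\frac{\sqrt k}{\sqrt k+\sqrt N}\ge\frac b{2\sqrt N}.
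\]
It follows that
\[
\Theta\le\min\Big\{1,\ \frac N{b^2},\ \psi\Big(z+\frac b{2\sqrt N}\Big)+\frac C{\sqrt N}\Big\}.
\]
By Lemma~\ref{lem:F}, $e_J\ge(\cosh h)^{-(J+1)}\psi(z)$. So we reach a contradiction once we show that eventually $e^{-\eps b/3}\Theta\le\psi(z)$. There are four cases.
\begin{itemize}
\item If $z$ is bounded and $b/\sqrt N\to\infty$, then $\Theta\to0$, while $\psi(z)\ge\kappa$.
\item If $z$ and $b/\sqrt N$ are bounded, then $\psi(z)-\psi(z+b/(2\sqrt N))\ge\kappa b/\sqrt N$. This eventually exceeds $C/\sqrt N$.
\item If $z\to\infty$ and $N\le(J+1)/2$, then $\eps b\ge z^2/2$, and eventually $e^{-z^2/6}\le\psi(z)$.
\item If $z\to\infty$ and $N>(J+1)/2$, then $1/\sqrt N\le\sqrt2\,\eps/z\le C\eps\psi(z)$. Hence $\Theta\le(1+C\eps)\psi(z)$, which suffices because $b\to\infty$.
\end{itemize}

\medskip\noindent\textbf{Step 2: the head start.}
Put $\alpha_i=p-qe^{2hw_i}$. As a function of $w_i$, this is concave, equals $\eps$ at $0$, and vanishes at $1$ with slope $-2hp$. Hence
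\begin{equation}\label{eq:alpha}
\eps(1-w_i)\le\alpha_i\le\min\{\eps,\ 2h(1-w_i)\}.
\end{equation}
Generate the votes as follows. Independently, voter $i$ belongs to a random set $T$ with probability $\alpha_i$. Members of $T$ vote for $A$, and each other voter $i$ casts a vote of strength $hw_i$. Since $(1-\alpha_i)/(1+e^{2hw_i})=q$, this gives the actual law of the votes. Define
\[
Y=\sum_{i\in T}w_i,\qquad S^T=\sum_{i\notin T}w_iX_i,\qquad N_T=\sum_{i\notin T}w_i^2\in[N-Y,N],\qquad \theta=\Pp(Y>1).
\]
The variable $Y$ is a sum of independent terms in $[0,1]$. By~\eqref{eq:ab}, \eqref{eq:alpha} and Step~1,
\begin{equation}\label{eq:EY}
1+a-3\eps\le\E Y\le C,\qquad \E e^{Y}\le\exp((e-1)\E Y)\le C.
\end{equation}
Add the terms of $Y$ one at a time, and stop when the partial sum first exceeds $1$. At that moment it is at most $2$, and the remaining terms are independent of the past. So for every nonnegative nondecreasing function $\varphi$,
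\begin{equation}\label{eq:stop}
\E[\varphi(Y);Y>1]\le\theta\,\E\,\varphi(2+Y).
\end{equation}
In particular, $\E(Y-1)_+\le C\theta$, and~\eqref{eq:EY} gives
\begin{equation}\label{eq:atheta}
a\le C\theta+3\eps.
\end{equation}

Define the gain from the head start by
\[
G=\E\big[e^{-hY}\,\Pp_0(|S^T|<Y)\big],
\]
where $\Pp_0$ refers to fair votes with $T$ held fixed. Apply Lemma~\ref{lem:head} conditionally on $T$. Since $N_T\le N$,
\begin{equation}\label{eq:main}
F(J+1)<e(w)\le\E F(N_T)-\tfrac12(\cosh h)^{-N}G.
\end{equation}
We have $1+N\le(1+N_T)(1+Y)$. By Lemma~\ref{lem:F} and convexity,
\begin{align*}
F(N_T)-F(N)&\le-YF'(N_T)\le\frac{C\eps\,(\cosh h)^{-N}}{\sqrt N}\;Y\sqrt{1+Y}\,(\cosh h)^Y,\\
F(N)-F(J+1)&\le-\frac a\eps\,F'(N).
\end{align*}
The factor involving $Y$ has bounded expectation by~\eqref{eq:EY}. Substituting into~\eqref{eq:main} and using $h/\eps\to1$, we obtain
\begin{equation}\label{eq:G}
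G\le(1+o(1))\,\frac{aK(N)}{2\pi}+\frac{C\eps}{\sqrt N}.
\end{equation}

\medskip\noindent\textbf{Step 3: the head start rarely exceeds one vote.}
We show that $\theta=O(\eps)$.

Suppose first that $N\to\infty$. By~\eqref{eq:G} and~\eqref{eq:atheta},
\[
\sqrt{2\pi N}\,G\le a+o(\theta)+C\eps.
\]
By~\eqref{eq:EY} and~\eqref{eq:stop}, we can fix $y_1$ such that $\E[Y;Y>y_1]\le\theta/2$. Then
\[
\E[Y;1<Y\le y_1]\ge\E Y-(1-\theta)-\theta/2\ge a-3\eps+\theta/2.
\]
The left side is at most $y_1\theta$. On the event $1<Y\le y_1$ we have $N_T/N\to1$ and $e^{-hY}\to1$ uniformly. So Lemma~\ref{lem:ball}(b) gives
\[
\sqrt{2\pi N}\,G\ge a-3\eps+\theta/2-o(\theta).
\]
Comparing the two bounds yields $\theta=O(\eps)$.

Suppose next that $N$ is bounded. By Lemma~\ref{lem:ball}(a) and~\eqref{eq:stop},
\[
G\ge\kappa\,\E[1-hY;Y>1]\ge\kappa\theta/2.
\]
By~\eqref{eq:main} and Lemma~\ref{lem:F}, $G\le C(F(0)-F(J+1))\le C\eps\sqrt J$. Thus $\theta\le C\eps\sqrt J$. Using~\eqref{eq:atheta},
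\[
\eps J\le a+\eps N\le C\theta+C\eps\le C\eps\sqrt J.
\]
So $J$ is bounded, and again $\theta=O(\eps)$.

In both cases, \eqref{eq:atheta} and~\eqref{eq:G} now give
\begin{equation}\label{eq:small}
J=N+O(1),\qquad G=O(\eps/\sqrt N).
\end{equation}

\medskip\noindent\textbf{Step 4: the weights are whales and dust.}
By~\eqref{eq:stop}, both $\E(Y-1)_+$ and $\E(Y-1)_+^2$ are $O(\eps)$. By~\eqref{eq:EY},
\[
\E(1-Y)_+^2\le\E(1-Y)_+=1-\E Y+\E(Y-1)_+=O(\eps).
\]
Hence $Y\to1$ in probability, and $\Var Y=O(\eps)$. On the other hand, \eqref{eq:alpha} gives $\Var Y\ge\eps(1-\eps)\sum_iw_i^2(1-w_i)$. Therefore $\sum_iw_i^2(1-w_i)=O(1)$.

Call $H=\{i:w_i>1/2\}$ the whales, and the other voters the dust. Put
\[
\ell=|H|,\qquad \delta_i=1-w_i\ \ (i\in H),\qquad \Delta=\sum_{i\in H}\delta_i,\qquad U=\sum_{i\notin H}w_i,\qquad v=\sum_{i\notin H}w_i^2.
\]
We have just shown that $\Delta$ and $v$ are bounded. By~\eqref{eq:small} and~\eqref{eq:k},
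\begin{equation}\label{eq:ell}
\ell=N+O(1)=J+O(1),\qquad U=k-\ell+\Delta=1/\eps+O(1).
\end{equation}

Since $Y\to1$ in probability and $\sqrt N\,G\to0$, the following statement is \emph{false} along every subsequence and for every fixed $\eta\in(0,1)$:
\begin{equation}\label{eq:false}
\Pp_0(|S^T|\le1-\eta)\ge\kappa/\sqrt N\quad\text{with probability tending to one over the choice of } T.
\end{equation}
Suppose that $S^T=S'+S''$, where the two sums run over disjoint sets of voters. If $|S'|\le1$ and $\eta\le|S''|\le1-\eta$, then one of $S'\pm S''$ has absolute value at most $1-\eta$. So by symmetry and Lemma~\ref{lem:ball}(a),
\begin{equation}\label{eq:noise}
\Pp_0(|S^T|\le1-\eta)\ge\frac\kappa{\sqrt N}\,\Pp_0(\eta\le|S''|\le1-\eta).
\end{equation}
We draw three conclusions.

\begin{itemize}
\item[(i)] \emph{We have $\max_{i\in H}\delta_i\to0$ and $w_*:=\max_{i\notin H}w_i\to0$.} Otherwise some $w_i$ lies in $[\eta,1-\eta]$ along a subsequence. Voter $i$ is outside $T$ with probability at least $1-\eps$, and~\eqref{eq:noise} with $S''=w_iX_i$ gives~\eqref{eq:false}. Since $\Delta$ is bounded, it follows that $\sum_{i\in H}\delta_i^2\to0$.

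\item[(ii)] \emph{We have $v\to0$.} Otherwise $v$ has a positive finite limit along a subsequence. The expected part of $v$ that belongs to $T$ is at most $\eps v$. By (i) and the central limit theorem, the fair sum $S''$ over the dust outside $T$ is asymptotically normal with positive variance. Then~\eqref{eq:noise} with $\eta=1/4$ gives~\eqref{eq:false}.

\item[(iii)] \emph{The number $\ell$ is eventually odd.} We first make an observation. Given $\sum_{i\in H}X_i=s$, the whales' votes are exchangeable and nonpositively correlated. So $\sum_{i\in H}\delta_iX_i$ has conditional mean $s\Delta/\ell$ and conditional variance at most $\sum_{i\in H}\delta_i^2$. By (i), for bounded $s$,
\begin{equation}\label{eq:cond}
\sum_{i\in H}\delta_iX_i\to0\quad\text{in probability, given }\sum_{i\in H}X_i=s.
\end{equation}
Now let $\ell$ be even. With probability at least $1-2h\Delta$, the set $T$ contains no whale. Under $\Pp_0$, the whales split evenly with probability at least $\kappa/\sqrt N$. Given this, $S^T\to0$ in probability by~\eqref{eq:cond} and (ii). This gives~\eqref{eq:false}.
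\end{itemize}

\medskip\noindent\textbf{Step 5: comparison with an equal vote among the whales.}
We return to the actual law of the votes. Let $\Gamma=\sum_{i\notin H}w_iX_i$ be the margin of the dust. Its mean is $\eps U\to1$, and its variance is positive and at most $v$. So $\Gamma\to1$ in probability. We also claim that
\begin{equation}\label{eq:twelfth}
\Pp(\Gamma>\E\Gamma)\ge1/12.
\end{equation}
Indeed, each vote has kurtosis $(1+3\eps^2)/(1-\eps^2)\le3$, so $\Gamma$ has kurtosis at most $3$. By H\"older's inequality,
\[
\E(\Gamma-\E\Gamma)_+=\tfrac12\E|\Gamma-\E\Gamma|\ge\sqrt{\Var\Gamma/12},
\]
and the Cauchy--Schwarz inequality gives~\eqref{eq:twelfth}.

For a profile $x\in\{-1,1\}^H$ of the whales, write $\Pp(x)$ for its probability, $s=\sum_{i\in H}x_i$, and $t=\sum_{i\in H}w_ix_i$. Then $|t-s|\le\Delta$ and $\Pp(x)=e^{2hs}\Pp(-x)$. Put
\[
g_+(t)=\E\,\chi(t-\Gamma),\qquad g_-(t)=\E\,\chi(t+\Gamma).
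\]
Since $\ell$ is odd, pairing $x$ with $-x$ gives the identity
\begin{equation}\label{eq:pair}
e_\ell-e(w)=\sum_{x:\,s\ge1}\Pp(-x)\,\Phi(x),\qquad \Phi(x)=g_+(t)-e^{2hs}g_-(t).
\end{equation}

\emph{Profiles with $t>1/2$ have $\Phi(x)\ge0$.} Lower the strength of each dust voter $i$ to $hw_i/w_*$. By (F1), this decreases $g_+$ and increases $g_-$. Under the new law, a dust profile with margin $\Gamma\ge t$ is at least $e^{2ht/w_*}$ times as likely as its negative. Hence $g_+(t)\ge e^{2ht/w_*}g_-(t)$. Moreover, $s\le t+\Delta\le(1+2\Delta)t$, which is eventually at most $t/w_*$ by (i).

\emph{Profiles with $t\le1/2$ contribute at least $-o(\eps\beta_\ell)$.} For these profiles, $s\le\Delta+1/2$ is bounded. Since $\Gamma$ stochastically dominates $-\Gamma$, we have $g_+\ge g_-$, and so $\Phi(x)\ge-C\eps$. For each $s\ge1$, the probability that the whales' votes sum to $-s$ is at most $\beta_\ell$. By~\eqref{eq:cond}, only a fraction $o(1)$ of the profiles with a given bounded $s\ge1$ have $t\le1/2$.

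We finish with three cases.

\emph{Case 1: $U\ge1/\eps$.} Here $\E\Gamma\ge1$. At least half of the profiles with $s=1$ have $t\le1$. To see this, delete a uniformly chosen coordinate with $x_i=1$. The remaining part of $\sum_{i\in H}\delta_ix_i$ is symmetric, and the deleted term is nonnegative. By~\eqref{eq:cond}, a fraction at least $1/2-o(1)$ of the profiles with $s=1$ therefore have $1/2<t\le1$. For them, $g_+(t)\ge1/12$ by~\eqref{eq:twelfth}, while $g_-(t)\to0$. Thus~\eqref{eq:pair} gives $e_\ell-e(w)\ge\kappa\beta_\ell$. By~\eqref{eq:beta} and~\eqref{eq:ell}, $|e_\ell-e_J|=O(\eps\beta_\ell)$. Hence $e(w)<e_J$.

In the other two cases $U<1/\eps$. Then $\ell-\Delta=k-U>J-2$ by~\eqref{eq:k}. As $\ell$ and $J$ are odd, we have $\ell\ge J$.

\emph{Case 2: $U<1/\eps$ and $\ell\ge J+2$.} By~\eqref{eq:pair}, $e(w)\le e_\ell+o(\eps\beta_\ell)$. By~\eqref{eq:beta}, $e_J-e_\ell\ge e_{\ell-2}-e_\ell\ge\eps\beta_\ell/2$. Hence $e(w)<e_J$.

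\emph{Case 3: $U<1/\eps$ and $\ell=J$.} Now $\Delta<2$, and
\[
\E\Gamma=\eps(k-J+\Delta)\ge1-\eps(2-\Delta)>\Delta-1.
\]
Consider a profile with $s\ge1$ and $t\le1/2$. We have $-t\le\Delta-1<\E\Gamma$, so $g_-(t)\le11/12$ by~\eqref{eq:twelfth}. Also $g_+(t)\ge\Pp(\Gamma>1/2)\to1$, and $e^{2hs}\to1$ uniformly. So eventually every term of~\eqref{eq:pair} is nonnegative, and $e(w)\le e_J$.

Each case contradicts $e(w)>e_J$. \qed
\end{proof}

For larger $p$, the formula remains correct up to a bounded number of voters.

\begin{theorem}\label{thm:all}
There is an absolute even integer $C$ such that, for all $p\in(1/2,1)$ and all $c\in(0,1]$,
\[
M_{J(c,p)-C}(p)\le V(c,p)\le M_{J(c,p)}(p).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} and Theorem~\ref{thm:exact}, only the lower bound for $p>p_0$ remains. In this range $h\ge h_0$ for an absolute constant $h_0>0$. Scale $w$ so that $\max_iw_i=1$, and use the notation of Lemma~\ref{lem:tilt}.

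By Taylor's formula with integral remainder, the $i$th term of $\Lambda$ equals
\[
\int_0^h\frac{\min(x_i,s)\,(h-\max(x_i,s))}{h}\,\sech^2s\,ds.
\]
We have $h-\max(x_i,s)\ge w_i(h-s)$ and $\min(x_i,s)\ge\min(x_i,1)\min(s,1)$. So this term is at least
\[
w_i\min(x_i,1)\int_0^{h_0}\min(s,1)\Big(1-\frac s{h_0}\Big)\sech^2s\,ds\ \ge\ \kappa\,w_i\min(x_i,1).
\]
Since $1-w_i\le\min(x_i/h_0,1)$, we also have
\[
w_i-w_i^2\sech^2x_i=w_i(1-w_i)+w_i^2\tanh^2x_i\le C\,w_i\min(x_i,1).
\]
Summing gives $\Lambda\ge\kappa(k-\sigma^2)$.

If $\sigma^2\le k/2$, then $e^{-\Lambda}\le C/\sqrt k$. If $k/2<\sigma^2\le k$, then $\Theta\le C/\sqrt k$. In both cases
\[
e(w)\le C(\cosh h)^{-k}/\sqrt k.
\]
By Lemmas~\ref{lem:head} and~\ref{lem:F}, every positive odd $j\le k$ satisfies $e_j\ge\kappa(\cosh h)^{-(j+1)}/\sqrt k$. As $\cosh h\ge\cosh h_0>1$, there is an absolute constant $C_1$ such that $e(w)\le e_j$ for all positive odd $j\le k-C_1$. Finally, $J(c,p)\le1/c+1\le k+1$. So any even $C\ge C_1+1$ works, with (F3) covering the case $J(c,p)-C<1$. \qed
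\end{proof}

By (F1), the lower bounds in both theorems remain valid if independent voters prefer $A$ with different probabilities $p_i\ge p$. The next example shows that $p_0$ cannot exceed $3/4$.

\begin{example}\label{ex:five}
Consider five voters, with no dominant voter and no possible tie. The outcome differs from simple majority only when a pair outweighs the other three voters. If there are $r$ such pairs, then
\begin{equation}\label{eq:five}
P(A\mid w)=M_5(p)-r\,\eps p^2q^2.
\end{equation}
By~\eqref{eq:beta}, the value $r=3$ corresponds to $M_3(p)$. Now let $p>3/4$. Choose $u<1/2$ with $4u\ge1/\eps$, and take $w=(1,u,u,u,u)$. Then $J(c(w),p)=3$, but $r=4$. Hence $P(A\mid w)<M_3(p)$.
\end{example}

\section{Delegation and Measures of Balance}\label{sec:deleg}

We now add $m$ delegators with weights $D=(d_1,\dots,d_m)$, who abstain under conventional voting. Delegation produces a random weight vector $w^d$ for the voters. Preferences are private, so $w^d$ is independent of the votes, and $A$ wins with probability $P^d=\E\,P(A\mid w^d)$. In the \emph{uniform} model of~\cite{GSS}, each delegator independently chooses a voter uniformly at random.

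\begin{corollary}\label{cor:deleg}
Let $1/2<p\le p_0$, and let delegation be independent of the votes.
\begin{itemize}
\item[(a)] For all $w$ and $D$, we have $P^d\ge\E\,M_{J(c(w^d),p)}(p)$.
\item[(b)] In the uniform model, let $0<\delta<1$ and
\[
c_\delta=\min\Bigg\{1,\ \frac{\max_iw_i+\frac2n\sum_jd_j+\log(n/\delta)\max_jd_j}{\sum_iw_i+\sum_jd_j}\Bigg\}.
\]
Then $P^d\ge(1-\delta)M_{J(c_\delta,p)}(p)+\delta p$.
\item[(c)] If the initial distribution is DW, then
\[
P^d-P(A\mid w)\ge p(1-p)(2p-1)\;\Pp\Big(c(w^d)\le\frac{2p-1}{2p}\Big).
\]
\end{itemize}
For arbitrary $p\in(1/2,1)$, parts (a) and (b) hold with $J-C$ in place of $J$.
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:exact}, or Theorem~\ref{thm:all}, to each realization of $w^d$.

For (b), let $d=\max_jd_j$, and let $W_i$ be the weight delegated to voter $i$. Then $\E e^{W_i/d}\le\exp((e-1)\sum_jd_j/(nd))$. By Markov's inequality, $W_i$ exceeds $\frac2n\sum_jd_j+d\log(n/\delta)$ with probability at most $\delta/n$. Hence $c(w^d)\le c_\delta$ with probability at least $1-\delta$. On the remaining event, use (F3).

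For (c), note that $P(A\mid w)=p$ and $M_3(p)-p=p(1-p)(2p-1)$. Also, $J(c,p)\ge3$ holds exactly when $c\le(2p-1)/(2p)$. \qed
\end{proof}

The threshold in part (c) cannot be raised, even in the uniform model. Delegation may strip a dominant voter of almost all of her share and still change almost nothing.

\begin{proposition}
Let $p\in(1/2,1)$ and $c>(2p-1)/(2p)$. There is a sequence of DW instances of the uniform model in which $\Pp(c(w^d)\le c)\to1$ and $P^d-P(A\mid w)\to0$.
\end{proposition}

\begin{proof}
Choose $U>0$ with $1/c-1<U<1/\eps$. Take one voter of weight $1$, further $n-1$ voters of weight $n^{-2}$, and $n$ delegators of weight $U/n$. After delegation, the first weight tends to $1$ and the other weights have total tending to $U$, both in probability. The expected sum of squares of the other weights is $O(1/n)$. Hence $c(w^d)\to1/(1+U)<c$, and the margin of the other voters tends to $\eps U<1$. So the first voter decides with probability tending to one. \qed
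\end{proof}

We turn to measures of balance. An \emph{equalizing transfer} moves weight from a heavier voter to a lighter one without reversing their order. A measure of balance \emph{respects transfers} if it is symmetric in the voters and never decreases under such a transfer. The negatives of the Gini coefficient, the variance, the Theil index and the Hoover index, which are the four measures tested in~\cite{GSS}, all have this property.

\begin{proposition}\label{prop:balance}
Fix $p\in(1/2,1)$. Already for five voters, $P(A\mid w)$ is not a nondecreasing function of any measure of balance that respects transfers, even if the measure may depend on $p$.
\end{proposition}

\begin{proof}
The vector $(5,2,2,2,2)$ arises from $(5,5,1,1,1)$ by three equalizing transfers. It has four winning pairs, whereas $(5,5,1,1,1)$ has one. By~\eqref{eq:five}, the transfers lower the probability that $A$ wins by $3\eps p^2q^2>0$. \qed
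\end{proof}

Our theorems measure how far this effect can go. Start with $k$ equal holders and arbitrarily many agents without stake. Up to permutations, the vectors reachable by equalizing transfers are exactly those with the same total weight and largest share at most $1/k$~\cite{MOA}. The infimum of the winning probability after such transfers is therefore $V(1/k,p)$. For $p\le p_0$ this is exactly $M_{J(1/k,p)}(p)$. For all $p$, it corresponds to a loss of $\min\{k,1/(2p-1)\}+O(1)$ voters.

\section{Conclusions and Open Questions}\label{sec:concl}

We have determined the worst case of weighted majority under a cap on voting weight: exactly when $p$ is close enough to $1/2$, and up to a bounded number of voters for every $p$. For independent voters, the results have three implications for governance.
\begin{enumerate}
\item A cap should be chosen with the closeness of the decision in mind. To match a jury of $j$ equal voters, the reciprocal of the cap must be $j+1/(2p-1)$, up to an additive absolute constant.
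\item Removing a voter's absolute majority is not enough. No improvement over a dictatorship is guaranteed while the largest share exceeds $(2p-1)/(2p)$. For $p\le p_0$, any cap at or below this value guarantees the performance of three equal voters.
\item An improvement in a standard inequality index does not show that delegation has helped the ex-ante majority. A bound on the largest share gives a guarantee that holds whatever the remaining weights are.
\end{enumerate}

Several questions remain. Our argument gives no numerical value for $p_0$ or $C$. By Example~\ref{ex:five}, the best possible $p_0$ is at most $3/4$, and we do not know whether it equals $3/4$. For larger $p$, distributions with voters of intermediate size become relevant, and the exact value of $V(c,p)$ is open. It would also be interesting to find the worst case when the number of voters is fixed together with the cap, and when there are more than two alternatives.

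\appendix
\noindent\textbf{Table of Notations}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{9.5cm}|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$p,\ q,\ \eps,\ h$ & Probability of preferring $A$; $1-p$; $2p-1$; $\frac12\log(p/q)$\\ \hline
$c(w)$ & Largest share of the total weight\\ \hline
$e(w)$ & Probability that $A$ loses under the weights $w$\\ \hline
$M_j(p),\ e_j$ & Probability that $A$ wins, and loses, with $j$ equal voters\\ \hline
$V(c,p)$ & Worst-case probability that $A$ wins under the cap $c$\\ \hline
$J(c,p)$ & Least positive odd integer greater than $1/c-1/(2p-1)$\\ \hline
$k,\ N$ & Sum of the weights and of their squares\\ \hline
$F(s)$ & Interpolated jury error, with $F(j+1)=e_j$ for odd $j$\\ \hline
$w^d,\ P^d$ & Weights, and probability that $A$ wins, after delegation\\ \hline
\end{tabular}
\end{center}

\end{document}
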